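# Near-Linear Inapproximability of Query Selection for Collaborative Filtering with Imperfect Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Dasgupta, Lee and Long, a user's ratings of a set $X$ of items lie within distance $\eta$ of some expert in a known set $F$, and such an expert must be found by asking for few ratings. Their algorithm is within a logarithmic factor of optimal, apart from an additive term. We show that, unless $P=NP$, no deterministic polynomial-time algorithm is within a factor $(|F|+|X|)^{1-\epsilon}$ of optimal, even with three ratings and the 0–1 loss. We then study Blum's relaxation, in which any expert within distance $c\eta$ is acceptable, and compare with the optimum for the relaxed problem. For every fixed rational $c>1$, we rule out the ratio $|F|^{1-\epsilon}$ in the same sense, even with two ratings and $\eta\le\sqrt{|X|}$. Finally, suppose that the algorithm may exceed the radius allowed to the optimum by $\Delta$. For the 0–1 loss, we achieve the ratio $1+\eta/(\Delta+1)$ times a polylogarithmic factor. For $c>1$ and $\Delta=\lfloor\eta^\alpha\rfloor$ with fixed rational $0\le\alpha<1$, the exponent of $\eta/\Delta$ cannot be lowered unless $P=NP$.

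**Keywords:** collaborative filtering, membership queries, adversarial noise, approximation algorithms, inapproximability

## 1. Introduction

A recommender system can get to know a new user by asking for a few ratings and then finding a previous user, or *expert*, with similar opinions. Dasgupta, Lee and Long (2003) formalized the choice of these questions. The experts form a known set $F$ of functions from items $X$ to ratings $Y$. The user is an unknown function within distance $\eta$ of some expert. The algorithm queries the user's ratings and must name an expert within distance $\eta$. The smallest number of queries that suffices in the worst case is denoted $\mathrm{opt}(F,\eta)$.

When $\eta=0$, the greedy algorithm has approximation ratio $O(\log|F|)$ (Arkin et al., 1998; Dasgupta et al., 2003). For general $\eta$, Dasgupta, Lee and Long gave a polynomial-time algorithm that makes at most

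$$2\,\mathrm{opt}(F,\eta)\ln\frac{|F|}{1+\deg(F,\eta)}+2(\eta+1)(1+\deg(F,\eta))$$

queries. Here $\deg(F,\eta)$ is the largest number of other experts within distance $2\eta$ of an expert. They asked what can be done when the degree is unbounded. They also recorded a question of Avrim Blum: what happens if the output only has to be within distance $O(\eta)$?

The earlier lower bounds that we know of for this problem are logarithmic (Dasgupta et al., 2003; Laber and Nogueira, 2004; Price and Zhou, 2023). They use instances with $\eta=0$, for which nothing stronger is possible. Work on related noisy problems has also produced logarithmic ratios. Guillory and Bilmes (2011) obtained them when the stopping condition is a submodular cover constraint. Price and Zhou (2023) obtained one for randomized agnostic active learning, against a benchmark whose noise and error parameters differ from the algorithm's by constant factors.

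In this paper, we show that imperfect experts change the approximability of the problem from logarithmic to nearly linear. All of our lower bounds assume $P\ne NP$ and concern deterministic algorithms.

We begin with the original problem. With three ratings and the 0–1 loss, no polynomial-time algorithm can guarantee $(|F|+|X|)^{1-\epsilon}$ queries times a polynomial in $\mathrm{opt}(F,\eta)$ (Theorem 3). Asking about every item takes only $|X|$ queries, so the exponent is the best possible. In particular, the additive term displayed above cannot be replaced by $O((\eta+\deg(F,\eta))^{1-\epsilon})$. The proof is short, but its instances have $\eta$ close to $|X|$.

Our main results concern Blum's question, and hold with two ratings and a vanishing fraction of disagreements. Let $\mathrm{opt}(F,\eta,\rho)$ be the optimal number of queries when the output must be within distance $\rho$, and take $\rho=\lfloor c\eta\rfloor$ for any fixed rational $c>1$. We show that no polynomial-time algorithm comes within a factor $|F|^{1-\epsilon}$ of this optimum (Theorem 5). For the 0–1 loss, a ratio of $O(|F|\log(|F||X|))$ is achievable (Theorem 11).

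We then determine how quickly the hardness disappears when the algorithm is allowed radius $\rho+\Delta$ and the optimum is held to $\rho$. For the 0–1 loss and all $\rho\ge\eta$, a polynomial-time algorithm makes

$$O\left(\mathrm{opt}(F,\eta,\rho)\left(\frac{\eta}{\Delta+1}\,\Lambda+\Lambda^3\right)\right)$$

queries, where $\Lambda=O(\log(2|F||X|))$ (Theorem 10). For $\rho=\lfloor c\eta\rfloor$ as above and $\Delta=\lfloor\eta^\alpha\rfloor$ with fixed rational $0\le\alpha<1$, a ratio of $(\eta/\Delta)^{1-\epsilon}\Lambda^{O(1)}$ is impossible (Theorem 6). Thus the answer to Blum's question depends on whether the optimum also benefits from the relaxation. With radius $c\eta$, one can compete up to a polylogarithmic factor with the optimum for radius $c'\eta$, for any fixed $1\le c'<c$, but not for $c'=c$.

The reductions start from the task of finding a falsified clause by querying an assignment. The formulas we use adapt those of Atserias and Müller (2020), who build on an idea of Pudlák (2003); see also the pigeonhole formulation of de Rezende et al. (2021). We keep the formulas small with an online matching rule that passes rejected requests to the next level, as in Musatov et al. (2009). The main new step is to realize such search problems by Hamming balls, with a controlled margin (Lemma 4).

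Our algorithm combines three known ideas. It queries a certificate for the experts' majority vote (Hegedűs, 1995; Hellerstein et al., 1996). It handles a disjunction of covering conditions by a product (Guillory and Bilmes, 2011). It also reweights the experts (Littlestone and Warmuth, 1994). Apart from the NP-hardness of satisfiability, everything that we use is proved below.

## 2. The Exact Radius

Throughout, $X$ and $Y$ are finite, $|Y|\ge2$, and $\ell$ is the 0–1 loss. Thus $d(f,g)=\sum_x\ell(f(x),g(x))$ is the Hamming distance. Given a nonempty set $F$ of functions from $X$ to $Y$ and an integer $\eta\geq 0$, a target $g:X\to Y$ is *legal* if it is within distance $\eta$ of some element of $F$.

An algorithm receives the table of $F$, the integer parameters, and an oracle for a legal target. It runs in *polynomial time* if its time on every legal target is polynomial in the size of its input. We assume that it never repeats a query. We write $[n]$ for $\{1,\dots,n\}$.

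Our reductions make up the oracle's answers as they go. As long as those answers agree with some legal target, the algorithm behaves as it would on that target, so its bounds on time and queries apply.

### 2.1. Hard formulas

We first describe a matching rule. Fix positive integers $t$ and $n$, and put $b=2tn$. A *point* is an element of $[b]^t$. A *line in direction $j$* is a set of $b$ points that agree outside coordinate $j$. Give every line $n$ *slots*, and call a point *adjacent* to the slots of the $t$ lines through it. Each point is adjacent to $tn$ slots, and each slot to $b$ points. The set $V$ of all slots has size $tb^{t-1}n=b^t/2$.

Points are requested one at a time. On its first request, a point takes a free adjacent slot in the smallest direction that has one, and holds it permanently. Repeated requests have no effect.

**LEMMA 1.** *If at most $n^t$ distinct points are requested, then each of them receives a slot.*

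**Proof:** Call a line full if all its slots are held. We claim that if a line in direction $j$ is full, then at least $n^j$ points holding slots share its coordinates $j+1,\dots,t$.

This is clear for $j=1$. For $j>1$, each of the $n$ points holding the line's slots found its own line in direction $j-1$ full. By induction, each gives a set of $n^{j-1}$ points that hold slots and share its coordinates $j,\dots,t$. These $n$ sets are disjoint, since they differ in coordinate $j$. This proves the claim.

A point is refused only if its line in direction $t$ is full, and then $n^t$ other points have already been requested. □

A partial assignment *falsifies* a clause if it assigns all the variables of the clause and makes every literal false. Satisfiability remains NP-hard for CNF formulas with $n$ variables and $n$ clauses and with $n$ above any fixed constant, since one can add unused variables and repeat clauses.

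**LEMMA 2.** *Fix an integer $t\ge4$. Let $\varphi$ be a CNF formula with $n$ variables and $n$ clauses, where $n$ is sufficiently large, and put $Q=n^{t-3}$. In polynomial time one can construct a CNF formula $\Psi$ with exactly three distinct variables in each clause. There is also a deterministic polynomial-time procedure, the* responder, *which, given $\varphi$, assigns permanent values to any adaptively chosen sequence of at most $Q$ variables of $\Psi$. These have the following properties.*

*(a) $\Psi$ has at most $n^{t+4}$ variables and at most $n^{t+4}$ clauses. Some $Q+1$ of its clauses have pairwise disjoint sets of variables.*

*(b) If $\varphi$ is satisfiable, there is a decision tree of depth at most $n^3$ whose answers, on every assignment, falsify a clause of $\Psi$.*

*(c) If $\varphi$ is unsatisfiable, the responder's values never falsify a clause of $\Psi$.*

**Proof:** Let $\varphi$ have variables $\xi_1,\dots,\xi_n$ and clauses $C_1,\dots,C_n$. Since $|V|=b^t/2$, we may identify the points with the pairs $(v,\beta)\in V\times\{0,1\}$.

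For each $i\in[n]$, each point $(v,\beta)$ and each slot $v'$ adjacent to that point, introduce a variable $p_i(v,\beta,v')$. Informally, it says that setting $\xi_i=\beta$ leads from $v$ to $v'$. For $0\le i\le n$, $v\in V$ and $j\in[n]$, introduce a variable $y_i(v,j)$. It says that $C_j$ has been satisfied on reaching $v$ after $i$ steps. Take the following clauses, for all applicable indices:

$$\bigvee_{v'}p_i(v,\beta,v'),\tag{1}$$

$$\neg p_i(v,\beta,v')\vee\neg y_{i-1}(v,j)\vee y_i(v',j),\tag{2}$$

$$\neg p_i(v,\beta,v')\vee y_{i-1}(v,j)\vee y_i(v',j)\qquad\text{if }\xi_i=\beta\text{ satisfies }C_j,\tag{3}$$

$$\bigvee_{j}\neg y_n(v,j).\tag{4}$$

To obtain $\Psi$, replace each clause $\lambda_1\vee\dots\vee\lambda_r$ of type (1) or (4) by the pieces

$$\lambda_1\vee\lambda_2\vee\neg q_2,\qquad q_{a-1}\vee\lambda_a\vee\neg q_a\quad(3\le a\le r-2),\qquad q_{r-2}\vee\lambda_{r-1}\vee\lambda_r,$$

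using new variables $q_a$ for each clause. If every $\lambda_a$ is false, then some piece is false. If some $\lambda_a$ is true and each $q_a$ equals $\lambda_1\vee\dots\vee\lambda_a$, then every piece is true.

For (a), the total length of the clauses is $O(n^{t+3})$, with a constant depending on $t$. The first pieces of the $nb^t>Q$ clauses of type (1) have disjoint sets of variables.

For (b), let $(\beta_1,\dots,\beta_n)$ satisfy $\varphi$. Choose any $v_0$ and read all the variables $y_0(v_0,j)$. At step $i$, read all the variables $p_i(v_{i-1},\beta_i,v')$. Unless (1) is falsified, one of them is true. Call its last argument $v_i$, and read all the variables $y_i(v_i,j)$.

Unless a clause of type (2) or (3) has been falsified, induction shows that $y_i(v_i,j)=1$ whenever $\beta_1,\dots,\beta_i$ satisfy $C_j$. So if step $n$ is completed without falsifying a clause of types (1)–(3), then (4) is falsified at $v_n$. At most $tn$ further queries locate a false piece of a long clause. The depth is $O(n^2)$, which is at most $n^3$ for large $n$.

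The responder keeps $n$ separate copies of the matching rule, and evaluates variables as follows.

- To evaluate $p_i(v,\beta,v')$, it requests $(v,\beta)$ in copy $i$. The value is 1 exactly when this point holds $v'$.
- To evaluate $y_i(v',j)$, it computes a partial assignment $\sigma_i(v')$ to $\xi_1,\dots,\xi_i$. The value is 1 exactly when $\sigma_i(v')$ makes a literal of $C_j$ true. The assignment $\sigma_0(v')$ is empty. For $i\ge1$, the responder first requests, in copy $i$, all $b$ points adjacent to $v'$. If none holds $v'$, then $\sigma_i(v')$ is empty. If $(v,\beta)$ holds $v'$, then $\sigma_i(v')$ is $\sigma_{i-1}(v)$, computed recursively, together with $\xi_i=\beta$.
- To evaluate $q_a$, it evaluates all the literals of the corresponding long clause and returns $\lambda_1\vee\dots\vee\lambda_a$.

Once all the points adjacent to a slot have been requested, the status of that slot cannot change. Hence repeated evaluations give the same value. Evaluating a variable of $\Psi$ causes at most $tnb$ requests in each copy. Since $Qtnb=2t^2n^{t-1}\le n^t$ for large $n$, Lemma 1 shows that all requests succeed.

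For (c), we first check that the computed values, including those computed internally, falsify none of (1)–(4). For (1), a requested point holds an adjacent slot. For (2) and (3), if $p_i(v,\beta,v')=1$, then $\sigma_i(v')$ extends $\sigma_{i-1}(v)$ by $\xi_i=\beta$. If (4) were falsified, then $\sigma_n(v)$ would satisfy $\varphi$.

Finally, each piece of a long clause contains some $q_a$. Evaluating it evaluates the whole long clause, which is true by the previous paragraph. So the piece is not falsified. □

From now on, $U$ denotes the set of variables of $\Psi$.

### 2.2. Hardness of approximation

**THEOREM 3.** *Fix $0<\epsilon<1$ and $K\ge1$, and let $|Y|=3$. Unless $P=NP$, no deterministic polynomial-time algorithm always finds an expert within distance $\eta$ of the target using at most*

$$K\,(|F|+|X|)^{1-\epsilon}\,(1+\mathrm{opt}(F,\eta))^K$$

*queries.*

**Proof:** Suppose that $A$ is such an algorithm. Choose $t$ with $\epsilon(t+4)>3K+7$, and apply Lemma 2 to a formula $\varphi$.

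Let $Y=\{0,1,*\}$ and $X=U\times[3]$, so that each variable has three copies. One expert gives every item the rating $*$. There is another expert for each clause of $\Psi$ and each way of choosing one copy of each of its variables. This expert gives the three chosen items the values that falsify the clause, and gives all other items $*$. Put $\eta=|X|-3$. An expert is then within distance $\eta$ of $g$ exactly when it agrees with $g$ on at least three items. Also, $|F|+|X|\le31n^{t+4}$.

Run $A$, answering a query $(v,i)$ with the responder's value for $v$. Accept $\varphi$ if $A$ halts after at most $Q-3$ queries. Reject if it tries to ask more.

Whenever at most $Q$ variables have values, Lemma 2(a) gives a clause with no assigned variable. Extend the values to a full assignment that falsifies this clause, and give each item the value of its variable. The result is a legal target that agrees with the responder's values and never uses $*$. In particular, the simulation takes polynomial time.

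Suppose that $\varphi$ is satisfiable. A strategy can follow the tree of Lemma 2(b), reading a variable by asking about its three copies. If all three answers are $*$, it outputs the first expert. Otherwise it passes one of the Boolean answers to the tree. When the tree falsifies a clause, the three items that supplied its values determine an acceptable expert. Thus $\mathrm{opt}(F,\eta)\le3n^3$. The bound for $A$ is $O(n^{(t+4)(1-\epsilon)+3K})=o(Q)$, so for large $n$ we accept.

Suppose that $\varphi$ is unsatisfiable and that $A$ outputs $h$ after at most $Q-3$ queries. If $h$ comes from a clause, have the responder evaluate the three variables of that clause as well. Form a legal target $g$ as above. It never uses $*$, and by Lemma 2(c) it does not falsify the clause of $h$, if there is one. So $g$ agrees with $h$ on at most two items, and $A$ fails on $g$. This contradiction shows that we reject. □

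## 3. The Relaxed Case

For an integer $\rho\ge\eta$, let $\mathrm{opt}(F,\eta,\rho)$ be the least worst-case number of queries of a deterministic strategy that outputs, for every legal target, an expert within distance $\rho$. Legality is still defined by $\eta$.

With two ratings and small $\eta$, a few agreements do not by themselves show that an expert $h$ is close to the target. A strategy must instead compare $h$ with the experts that might be within distance $\eta$ of the target. By the triangle inequality, experts within distance $\rho-\eta$ of $h$ need no comparison. We will use this to control which comparisons are required.

### 3.1. Construction

For Boolean functions $z,h,e$ on a common domain, let

$$W(z,h,e)=|\{x:z(x)=h(x)\ne e(x)\}|$$

be the number of items on which $h$ wins against $e$. Then

$$d(z,h)-d(z,e)=d(h,e)-2W(z,h,e).\tag{5}$$

A *comparison system* on a finite set $Z$ consists of positive integers $T,w,J,R$, with $w\le J\le2w$ and $J\le R$, and nonempty sets $H_\tau,E_\tau$ of Boolean functions on $Z$ for each $\tau\in[T]$. We require that $d(h,e)=J$ whenever $h\in H_\tau$ and $e\in E_\tau$, and that any two functions in the system are within distance $R$.

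The next lemma produces experts for which $h\in H_\tau$ can be certified by winning $w$ times against every member of $E_\tau$. It also shows that a small number of queries outside $Z$ is of little help.

**LEMMA 4.** *Take a comparison system and integers $M\ge2$, $\eta$ and $\rho$ with*

$$\eta\ge|Z|+R,\qquad\rho-\eta\ge(2M+T+4)R.\tag{6}$$

*In time polynomial in $\rho$ and the size of the system, one can construct a domain $X\supseteq Z$ with $|X|\ge\eta^2$ and a set $F$ of Boolean functions on $X$. The set $F$ consists of a* candidate *$f_{\tau,h}$ for each $\tau$ and $h\in H_\tau$, and at most $M\sum_\tau|E_\tau|$* decoys. *It has the following properties.*

*(a) If $g$ is legal, $h\in H_\tau$, and $W(g_{|Z},h,e)\ge w$ for all $e\in E_\tau$, then $d(g,f_{\tau,h})\le\rho$.*

*(b) Let $u$ be an integer with $0\le u\le R$, let $z:Z\to\{0,1\}$, and let $N\subseteq X\setminus Z$ have size less than $(M-1)(u+1)$. Call a target* compatible *if it is legal, equals $z$ on $Z$, and is zero on $N$. For every decoy $f$, some compatible $g$ has $d(g,f)\ge\rho+2R$. For every candidate $f_{\tau,h}$ and every $e\in E_\tau$, some compatible $g$ has*

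$$d(g,f_{\tau,h})\ge\rho+2\bigl(w-u-W(z,h,e)\bigr).$$

**Proof:** Put $k=\rho-\eta$ and $D=k+2w-J$, so that $k\le D\le k+R$. Form $X$ by adding the following disjoint blocks to $Z$:

- a block $G_{\tau,j}$ of $R$ items for each $\tau\in[T]$ and $j\in[M]$;
- a block $P_j$ of $D-(M+T-1)R$ items for each $j\in[M]$, a positive number by (6);
- a block $B$ of $\eta^2+M(R+1)$ items.

*Row* $\tau$ is $\bigcup_jG_{\tau,j}$, and *column* $j$ is $P_j\cup\bigcup_\tau G_{\tau,j}$.

The candidate $f_{\tau,h}$ equals $h$ on $Z$, is 1 on row $\tau$, and is 0 elsewhere. For each $\tau$, $e\in E_\tau$ and $j\in[M]$ there is a decoy $f_{\tau,e,j}$. It equals $e$ on $Z$, is 1 on the part of column $j$ outside row $\tau$, and is 0 elsewhere. Counting only items outside $Z$, the distances are as follows.

| Pair | Distance outside $Z$ |
|---|---|
| two candidates | at most $2MR$ |
| a candidate and a decoy with the same $\tau$ | $D$ |
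| a candidate and a decoy with different $\tau$ | $D-2R$ |
| two decoys from different columns | $2(D-MR)$ |

In particular,

$$d(f_{\tau,h},f_{\tau,e,j})=D+J=k+2w.\tag{7}$$

Every other expert is within distance $\max\{(2M+1)R,\,D-R\}\le k$ of $f_{\tau,h}$.

For (a), let $f$ be an expert within distance $\eta$ of $g$. If $f=f_{\tau,e,j}$ for some $e$ and $j$, then (5) and (7) give $d(g,f_{\tau,h})\le\eta+(k+2w)-2w=\rho$. Otherwise $d(f,f_{\tau,h})\le k$, and the triangle inequality gives the same bound.

For (b), call a column *light* if it contains at most $u$ items of $N$. At least two columns are light. Let $f^\circ=f_{\tau,e,j}$ be any decoy from a light column. Change $f^\circ$ to equal $z$ on $Z$ and zero on $N$. This changes at most $|Z|+u\le\eta$ values. Now set items of $B\setminus N$ to 1 until the distance from $f^\circ$ is exactly $\eta$. There are enough of them, since $|B\setminus N|\ge\eta^2$. The result is a compatible target $g$.

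All experts agree on $B$, and $g$ differs from $f^\circ$ on at most $u$ items outside $Z\cup B$. So (5) implies that every $f\in F$ satisfies

$$d(g,f)\ge\eta+d(f,f^\circ)-2W(z,f_{|Z},e)-2u.\tag{8}$$

For $f=f_{\tau,h}$, substituting (7) gives the claimed bound.

If $f$ is a decoy, choose $f^\circ$ from a light column other than that of $f$. Then $d(f,f^\circ)=2(D-MR)+d(f_{|Z},e)$ and $W(z,f_{|Z},e)\le d(f_{|Z},e)\le R$. By (8) and (6),

$$d(g,f)\ge\eta+2k-2MR-3R=\rho+k-(2M+3)R\ge\rho+2R.\qquad\square$$

### 3.2. Hardness of approximation

We apply Lemma 4 twice. The first application keeps $|F|$ small, and the second keeps $\eta/\Delta$ small.

**THEOREM 5.** *Fix a rational $c>1$, $0<\epsilon<1$ and $K\ge1$. Let $Y=\{0,1\}$ and $\rho=\lfloor c\eta\rfloor$. Unless $P=NP$, no deterministic polynomial-time algorithm always finds an expert within distance $\rho$ using at most*

$$K\,|F|^{1-\epsilon}\,(1+\mathrm{opt}(F,\eta,\rho))^K$$

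*queries, even on instances with $\eta\le\sqrt{|X|}$.*

**Proof:** Suppose that $A$ is such an algorithm. Choose $t$ with $\epsilon(t+4)>3K+7$, and apply Lemma 2 to $\varphi$. Let $Z=U\times[3]$. Say that $(v,1)$ *votes* for $v=0$, and that $(v,2)$ and $(v,3)$ vote for $v=1$. Define a comparison system with $T=2$, $w=J=3$ and $R=|Z|$ as follows.

- $E_1$ contains only the constant 0. The set $H_1$ contains the indicator of each triple of items whose votes falsify a clause of $\Psi$.
- $E_2$ contains only the constant 1. For each $v\in U$, the set $H_2$ contains the function that is 0 exactly on the three items of $v$.

Take $M=Q$ and $\eta=\lceil2R+(2M+6)R/(c-1)\rceil$. Then (6) holds, and Lemma 4 gives an instance of polynomial size with $|F|\le8n^{t+4}+n^{t+4}+2Q\le11n^{t+4}$.

Run $A$, answering 0 outside $Z$. Answer an item of $Z$ with 1 exactly when its vote agrees with the responder's value for its variable. Accept if $A$ halts after at most $Q-3$ queries, and reject if it tries to ask more. Let $N$ be the set of items answered outside $Z$. By Lemma 4(b) with $u=0$, the answers always agree with a legal target.

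Suppose that $\varphi$ is satisfiable. Follow the tree of Lemma 2(b), reading $v$ by asking about its three items. If all three answers are 0, a member of $H_2$ has three wins. Otherwise pass to the tree the vote of an item answered 1. When the tree falsifies a clause, a member of $H_1$ has three wins. By Lemma 4(a), $\mathrm{opt}(F,\eta,\rho)\le3n^3$. The bound for $A$ is $o(Q)$, so for large $n$ we accept.

Suppose that $\varphi$ is unsatisfiable and that $A$ outputs $f$ within the limit. If $f$ is a candidate from $H_1$, have the responder evaluate the variables of its clause. Extend the responder's values arbitrarily to $U$, and let $z$ be the indicator of the items whose votes agree with this assignment. Then $z$ agrees with all answers given in $Z$.

If $f=f_{\tau,h}$ and $e\in E_\tau$, then $W(z,h,e)\le2$. For $\tau=1$ this follows from Lemma 2(c). For $\tau=2$ it holds because $z$ is 1 on some item of every variable. So, whether $f$ is a candidate or a decoy, Lemma 4(b) gives a compatible $g$ with $d(g,f)\ge\rho+2$. The algorithm fails on $g$, a contradiction. Hence we reject. □

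**THEOREM 6.** *Fix rationals $c>1$ and $0\le\alpha<1$, and fix $0<\epsilon<1$ and $K\ge1$. Let $Y=\{0,1\}$, $\rho=\lfloor c\eta\rfloor$ and $\Delta=\lfloor\eta^\alpha\rfloor$. Unless $P=NP$, no deterministic polynomial-time algorithm always finds an expert within distance $\rho+\Delta$ using at most*

$$K\,(\eta/\Delta)^{1-\epsilon}\,\bigl(\ln(2|F||X|)\bigr)^K\,(1+\mathrm{opt}(F,\eta,\rho))$$

*queries, even on instances with $1\le\eta\le\sqrt{|X|}$.*

**Proof:** Suppose that $A$ is such an algorithm. Choose $t$ with $\epsilon(t+5)>11$, and apply Lemma 2 to $\varphi$. Let $\eta$ be the least positive integer with $\eta^{1-\alpha}\ge n^{t+5}$. Then $\eta$ is polynomial in $n$, and

$$n^{t+5}\le\eta/\Delta\le4n^{t+5}.\tag{9}$$

Let $Z=U\times[6\Delta]$, so that each variable has a block of $6\Delta$ items. There is one index $\tau$ for each clause of $\Psi$. The set $H_\tau$ has a single member $h_\tau$. On the block of each variable of the clause, $h_\tau$ takes the value that makes the corresponding literal false, and elsewhere it is 0. The set $E_\tau$ has three members, each obtained from $h_\tau$ by complementing one of these three blocks.

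Each of these functions is nonzero on at most $18\Delta$ items. So they form a comparison system with $J=6\Delta$, $w=3\Delta$ and $R=36\Delta$. Take $M=Q$. Both right-hand sides in (6) are $O(\Delta n^{t+4})$, so (9) implies (6) for large $n$. Apply Lemma 4.

Run $A$, answering 0 outside $Z$. In the block of a variable $v$, answer the first $\Delta$ queries with 0, without consulting the responder. Answer later queries in that block with the responder's value for $v$. Accept if $A$ halts after at most $\Delta(Q-3)$ queries, and reject if it tries to ask more.

The responder is consulted about at most $Q-3$ variables. The set $N$ of items answered outside $Z$ has size less than $(M-1)(\Delta+1)$. Thus Lemma 4(b) applies with $u=\Delta$, and the answers always agree with a legal target.

Suppose that $\varphi$ is satisfiable. Follow the tree of Lemma 2(b), reading a variable by asking about its whole block and taking a value that occurs at least $3\Delta$ times. If the tree falsifies clause $\tau$, then $h_\tau$ has at least $3\Delta$ wins against each member of $E_\tau$. By Lemma 4(a), $\mathrm{opt}(F,\eta,\rho)\le6\Delta n^3$. By (9), the bound for $A$ is

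$$O\bigl(\Delta\,n^{(t+5)(1-\epsilon)+3}(\ln n)^K\bigr)=o(\Delta Q),$$

so for large $n$ we accept.

Suppose that $\varphi$ is unsatisfiable and that $A$ outputs $f$ within the limit. If $f$ is a decoy, let $z$ be any extension of the answers in $Z$. Lemma 4(b) gives a compatible target at distance at least $\rho+72\Delta$ from $f$.

If $f$ is the candidate of clause $\tau$, have the responder evaluate the variables of that clause. By Lemma 2(c), one of them, say $v$, receives a value that satisfies the clause. Extend the answers in $Z$ to a function $z$ that takes this value on all unasked items in the block of $v$. Let $e\in E_\tau$ be obtained by complementing that block. Only the first $\Delta$ answers in the block can agree with $h_\tau$, so $W(z,h_\tau,e)\le\Delta$. Lemma 4(b) gives a compatible $g$ with

$$d(g,f)\ge\rho+2(3\Delta-\Delta-\Delta)>\rho+\Delta.$$

In both cases $A$ fails on a legal target. Hence we reject. □

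### 3.3. Algorithm

We now show that the exponents in Theorems 5 and 6 are the best possible. The set $Y$ is again arbitrary, and the loss is 0–1. We may assume that $\eta\le\rho\le|X|$ and that $\Delta$ is an integer with $0\le\Delta\le|X|$. Write $\mathrm{opt}$ for $\mathrm{opt}(F,\eta,\rho)$, and put

$$\Lambda=1+\ln\bigl(|F|(|X|+1)^3\bigr).$$

For $S\subseteq X$, let $d_S$ be the Hamming distance restricted to $S$. Given a prediction $m:X\to Y$ and experts $f,h$, consider the conditions

$$d_S(m,f)\ge\eta+1,\tag{10}$$

$$d_S(m,h)-d_S(m,f)+d_{X\setminus S}(f,h)\le\rho-\eta,\tag{11}$$

$$d_S(m,h)+|X\setminus S|\le\rho.\tag{12}$$

Informally, they say that $f$ has been eliminated, that $h$ is nearly as good as $f$, or that $h$ is acceptable whatever the other ratings are. Each has the form $\sum_{x\in S}a_i(x)\ge b_i$, where

$$\begin{aligned}
a_1(x)&=\ell(m(x),f(x)),&b_1&=\eta+1,\\
a_2(x)&=\ell(f(x),h(x))+\ell(m(x),f(x))-\ell(m(x),h(x)),\quad&b_2&=d(f,h)-\rho+\eta,\\
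a_3(x)&=1-\ell(m(x),h(x)),&b_3&=|X|-\rho.
\end{aligned}$$

Every $a_i(x)$ is a nonnegative integer, and every $b_i$ is at most $|X|+1$. Define

$$\Phi_h(S,m)=\sum_{f\in F}\ \prod_{i=1}^3\max\Bigl\{0,\ b_i-\sum_{x\in S}a_i(x)\Bigr\},$$

where $a_i$ and $b_i$ depend on $f$ and $h$ as above. This is an integer between 0 and $|F|(|X|+1)^3$. It depends on $m$ only through $m_{|S}$, and it does not increase as $S$ grows. Call $(h,S)$ a *certificate for $m$* if $\Phi_h(S,m)=0$.

The *greedy certificate* for $m$ is found as follows. For each $h$, start from $S=\emptyset$ and repeatedly add the item that reduces $\Phi_h(S,m)$ the most, until this value is 0 or $S=X$. Among the certificates obtained, choose one with the fewest items. Lemma 8 will show that there is one.

If $\Phi_h(\emptyset,\cdot)=0$ for some $h$, our algorithm outputs $h$ at once. Otherwise, let $\theta_0$ be the largest power of two that is at most $\Delta/2+1$. The algorithm has one *phase* for each $\theta=\theta_0,\theta_0/2,\dots,1$. At the start of each phase, every expert is given weight 1. The phase then repeats the following *round*, in which $g$ denotes the target.

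1. Let $m$ equal $g$ on all items asked so far. On every other item, let $m$ be a rating supported by the largest total weight of experts.
2. Compute the greedy certificate $(h,S)$ for $m$, and ask about all unasked items of $S$.
3. If $d_S(g,m)<\theta$, make $h$ the *incumbent* and end the phase.
4. Otherwise the round *fails*. Choose a set $I\subseteq S$ of $\theta$ items on which $g$ and $m$ differ, and multiply the weight of each expert $f$ by $1-d_I(g,f)/(2\theta)$.

If a phase other than the first reaches $\lceil3(\log_2|F|+2)\rceil$ failed rounds, the algorithm halts and outputs the incumbent. It does the same when the last phase ends.

### 3.4. Analysis

**LEMMA 7.** *The pair $(h,S)$ is a certificate for $m$ if and only if every legal target that equals $m$ on $S$ is within distance $\rho$ of $h$.*

**Proof:** Fix $f\in F$, and consider the targets that equal $m$ on $S$ and are within distance $\eta$ of $f$. There are none exactly when (10) holds. Otherwise, their largest distance from $h$ is

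$$d_S(m,h)+\min\bigl\{|X\setminus S|,\ d_{X\setminus S}(f,h)+\eta-d_S(m,f)\bigr\}.$$

The triangle inequality shows that this is an upper bound. To attain it, start from $f$ on $X\setminus S$ and change as many items on which $f$ and $h$ agree as the remaining budget $\eta-d_S(m,f)$ permits. The displayed quantity is at most $\rho$ exactly when (11) or (12) holds. Finally, $\Phi_h(S,m)=0$ exactly when every $f$ satisfies one of (10)–(12). □

In particular, if $\mathrm{opt}=0$, the algorithm halts correctly without any queries. Assume from now on that $\mathrm{opt}\ge1$.

**LEMMA 8.** *For every $m:X\to Y$ there is an $h\in F$ with the following property: whenever $\Phi_h(S,m)>0$, some $x\notin S$ satisfies*

$$\Phi_h(S\cup\{x\},m)\le(1-1/\mathrm{opt})\,\Phi_h(S,m).$$

*Consequently, the greedy certificate for $m$ exists and has at most $\Lambda\cdot\mathrm{opt}$ items.*

**Proof:** Run an optimal strategy with answers from $m$, until it halts or the answers agree with no legal target. Let $S^*$ be the set of items asked. Every query was chosen after answers that agree with a legal target, so $|S^*|\le\mathrm{opt}$. Let $h$ be the output, or any expert if there is no output. By Lemma 7, $\Phi_h(S^*,m)=0$.

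Consider an $f$ whose term in $\Phi_h(S,m)$ is positive. Choose $i$ with $\sum_{x\in S^*}a_i(x)\ge b_i$, and put $r=b_i-\sum_{x\in S}a_i(x)>0$. Adding an item $x\notin S$ reduces this term by at least the fraction $\min\{a_i(x),r\}/r$. These fractions sum to at least 1 over $x\in S^*\setminus S$. Summing over $f$ and averaging over $x\in S^*\setminus S$ proves the first claim.

After $j$ greedy steps for this $h$, the potential is at most $e^{\Lambda-1-j/\mathrm{opt}}$. Since it is an integer, it reaches 0 within $(\Lambda-1)\mathrm{opt}+1\le\Lambda\cdot\mathrm{opt}$ steps. □

The next lemma explains the phases. When a certificate is nearly confirmed, either its expert is nearly acceptable, or the user has used up almost all of the permitted disagreements.

**LEMMA 9.** *Let $(h,S)$ be a certificate for $m$, let $f\in F$ satisfy $d(g,f)\le\eta$, and put $q=d_S(g,m)$. Then $d(g,h)\le\rho+2q$ or $d_{X\setminus S}(g,f)<q$.*

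**Proof:** One of (10)–(12) holds for $f$. If (10) holds, then $d_S(g,f)\ge\eta+1-q$, so $d_{X\setminus S}(g,f)<q$. If (11) holds, then

$$d(g,h)-d(g,f)\le d_S(m,h)-d_S(m,f)+2q+d_{X\setminus S}(f,h)\le\rho-\eta+2q.$$

If (12) holds, then $d(g,h)\le\rho+q$. □

**THEOREM 10.** *For the 0–1 loss, the algorithm of Section 3.3 runs in polynomial time and finds an expert within distance $\rho+\Delta$ of any legal target. The number of queries is*

$$O\left(\mathrm{opt}(F,\eta,\rho)\cdot\Lambda\cdot\left(\frac{\eta}{\Delta+1}+\log(2|F|)\log(\Delta+2)\right)\right).$$

**Proof:** Fix $f^*\in F$ with $d(g,f^*)\le\eta$. Consider a phase with parameter $\theta$. Suppose that $f^*$ differs from $g$ on at most $L$ of the items that are unasked when the phase begins.

In a failed round, at least half of the total weight disagrees with $g$ at each item of $I$. So the total weight is multiplied by at most $3/4$. The sets $I$ from different rounds are disjoint and consist of items that were unasked when the phase began. Since $1-s/2\ge2^{-s}$ for $0\le s\le1$, the weight of $f^*$ stays at least $2^{-L/\theta}$. After $r$ failed rounds, therefore, $2^{-L/\theta}\le|F|(3/4)^r$, which gives

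$$r\le\tfrac52\bigl(\log_2|F|+L/\theta\bigr).\tag{13}$$

To prove correctness, consider the last round in which an incumbent is chosen. Let $(h,S)$ be its certificate and $\theta'$ the parameter of its phase, and put $q=d_S(g,m)<\theta'$. Then $2q\le2(\theta_0-1)\le\Delta$.

Suppose that $d(g,h)>\rho+\Delta$. Lemma 9 gives $d_{X\setminus S}(g,f^*)<q$. If $\theta'=1$, then $q=0$ and this is impossible. Otherwise the next phase has $\theta=\theta'/2$, and (13) applies to it with $L=2\theta$. That phase cannot reach $\lceil3(\log_2|F|+2)\rceil$ failed rounds. It therefore chooses an incumbent, contrary to our choice of the round. So the output is within distance $\rho+\Delta$.

To count queries, apply (13) to the first phase with $L=\eta$. Since $\theta_0>(\Delta+2)/4$, that phase has $O(\log(2|F|)+\eta/(\Delta+1))$ rounds. Every other phase has $O(\log(2|F|))$ rounds, and there are at most $\log_2(\Delta+2)$ phases. By Lemma 8, each round makes at most $\Lambda\cdot\mathrm{opt}$ queries.

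The number of rounds is polynomial, the weights are rationals of polynomial length, and each greedy certificate takes polynomial time to compute. □

**THEOREM 11.** *For the 0–1 loss, there is a deterministic polynomial-time algorithm that finds an expert within distance $\rho$ of any legal target using at most $|F|\cdot\Lambda\cdot\mathrm{opt}(F,\eta,\rho)$ queries.*

**Proof:** Let $S$ be the set of items asked so far. If $\Phi_h(S,g)=0$ for some $h$, output $h$, which is correct by Lemma 7. Otherwise, for $x\notin S$ and $y\in Y$, let $g_{x,y}$ extend the known answers by the rating $y$ at $x$. Ask about an item $x\notin S$ that minimizes

$$\max_{y\in Y}\ \min_{h\in F}\ \frac{\Phi_h(S\cup\{x\},g_{x,y})}{\Phi_h(S,g)}.$$

The minimum is at most $1-1/\mathrm{opt}$. If it were not, extending the known answers by a maximizing $y$ at every $x\notin S$ would give a function $m$ that contradicts Lemma 8.

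Thus each query multiplies one of the $|F|$ potentials by at most $1-1/\mathrm{opt}$, and increases none of them. A potential reaches 0 after at most $\Lambda\cdot\mathrm{opt}$ such reductions. □

## 4. Conclusion

Unless $P=NP$, the logarithmic approximation ratio for perfect experts does not extend to imperfect ones, and relaxing the radius for both the algorithm and the optimum does not restore it. For the 0–1 loss, a polylogarithmic ratio returns once the algorithm's radius exceeds that of the optimum by a fixed fraction of $\eta$. Several questions are not settled by our results.

Our lower bounds exclude a sublinear power of $\eta$ as an additive term, but they do not exclude a linear one. For fixed $c>1$, can a polynomial-time algorithm reach radius $\lfloor c\eta\rfloor$ with $\mathrm{opt}(F,\eta,\lfloor c\eta\rfloor)+\eta$ queries, up to polylogarithmic factors?

Theorem 3 needs a third rating and a large $\eta$, while Theorems 5 and 6 need $c>1$. We have proved no lower bound for two ratings and $\rho=\eta$. With two ratings, how does the best ratio depend on $\rho-\eta$ when this difference is much smaller than $\eta$?

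Our reductions choose the target after seeing the algorithm's queries and output. Do similar lower bounds hold for randomized algorithms that may fail with small probability?

Lemma 7 relies on the 0–1 loss. Does Theorem 10 extend to every metric loss?
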